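\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=23mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{subprop}{\begin{enumerate}[label=\textup{(\roman*)},noitemsep]}{\end{enumerate}}
\newcommand{\step}[1]{\par\medskip\noindent\emph{#1}\ }

\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\Sh}{Sh}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}

\title{Characterization of Interventional Markov Equivalence and Inclusion\\
for Arbitrary Intervention Levels}
\author{Claude}
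\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hauser and B\"uhlmann characterized the directed acyclic graphs (DAGs) that a family of interventions cannot distinguish. Their theorem needs a conservative family of targets and strictly positive densities, so that every targeted variable is randomized over its whole range. We remove both assumptions. For any targets and any level densities, including fixed values as in gene knockouts, we give a graphical criterion, checkable in polynomial time, for one interventional model to be \emph{contained} in another, and hence for equivalence. Soft and parent-changing interventions may be mixed in. We determine exactly the experimental settings in which the original criterion remains correct, and prove its authors' conjecture that it extends to densities with zeros. Their essential graphs still describe the equivalence classes when the levels of each variable overlap between experiments. For general levels, however, it is coNP-complete to decide whether an arrow is identifiable and \#P-complete to count a class. We also characterize equivalence for linear Gaussian models, where the answer involves linear spans of the levels.
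\end{abstract}

\section{Introduction}

An intervention experiment is specified by its \emph{target}, the set of variables that are forced, and by its \emph{levels}, the values they are forced to take. Two causal DAGs are interventionally Markov equivalent if they can produce the same collections of distributions in the experiments performed. Theorem~10 of \citet{HB12} describes this relation in terms of the targets alone.

The levels drop out of that theorem because all densities are assumed to be strictly positive. Many experiments violate this assumption. A knockout sets a variable to one value, and a fractional factorial design tries a few combinations of values. The mechanism of a variable is then seen only for some values of its causes, and two experiments can be compared only where these values overlap. As we shall see, the targets then no longer determine the equivalence classes.

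We make three contributions. The first is a criterion for inclusion and equality of interventional models with arbitrary targets and levels (Theorems~\ref{thm:inclusion} and~\ref{thm:equivalence}). It yields the exact range of validity of the criterion of Hauser and B\"uhlmann (Theorem~\ref{thm:validity}) and a proof of their conjecture on non-positive densities (Corollary~\ref{cor:conjecture}). The second concerns the description of whole classes: essential graphs extend to settings without conflicting levels (Theorem~\ref{thm:essential}), but in general the identifiable arrows cannot be found in polynomial time unless $\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{thm:hard}). The third is the corresponding criterion for linear Gaussian models (Theorem~\ref{thm:gauss}).

These topics occupy Sections~\ref{sec:model}, \ref{sec:essential} and~\ref{sec:gauss}, respectively. Appendix~\ref{app:graphs} lists the facts about graphs that we use, and Appendix~\ref{app:proofs} contains the proofs.

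\subsection{Related Work}

The observational criterion is due to \citet{VP90}, its representation by essential graphs to \citet{AMP97}, and the transformational characterization of observational inclusion to \citet{C02}. \citet{TP01} treated changes of single mechanisms, and \citet{HB12} perfect interventions on several variables. The latter conjectured that their theorem extends to soft interventions and to densities with zeros. They also remarked, without proof, that part of it holds for non-conservative families.

The results closest to ours are those of \citet{YKU18} and \citet{MC23}. The former characterized equivalence under soft interventions with conservative targets, proving the first conjecture when observational data are present. The latter allow interventions that change parent sets and, like \citet{SWU20}, have unknown targets; they assume an observational environment. Both works use strictly positive densities. Their models are cases of ours in which the sets $K_e$ and $\Delta(e,e')$ of Definition~\ref{def:conflict} are all empty. Latent variables, which we do not consider, are treated by \citet{KJSB19}, \citet{JKSB20} and \citet{ZEK25}, with criteria again stated in terms of targets. \citet{MZU26} study a different relation, based on which marginal distributions an intervention changes. In the Gaussian case, \citet{HB15} use randomized levels and \citet{GTHB22} interventions on the noise. We know of no earlier characterization of interventional equivalence for arbitrary prescribed levels.

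Several ingredients are borrowed. Representing a change of regime by an extra vertex is classical \citep{D02}, and one such vertex per pair of experiments is used by \citet[Theorem~3.14]{YKU18} and \citet{KJSB19}. What is new here is that the children of this vertex depend on the levels \emph{and on the DAG}. Comparing models through one graph per context is familiar from context-specific independence \citep{PNKC15,DS21}. The conditions of Theorem~\ref{thm:validity} are in the spirit of the pairwise conditions on experiments of \citet{EGS05} and \citet{HEH13}.

\section{Model}\label{sec:model}

For $v\in[p]=\{1,\dots,p\}$, let $X_v$ take values in a Borel set $\cX_v\subset\mathbb{R}$ with a $\sigma$-finite measure $\mu_v$. We assume that $\cX_v$ splits into two sets of positive measure. Densities refer to products of the $\mu_v$. They may vanish, and are identified if they agree almost everywhere (a.e.). A \textbf{kernel} is a measurable function $k(x_v\mid x_P)\ge0$ that is a density in $x_v$ for every $x_P$. For DAGs, $D\le D'$ means that every d-separation of $D'$ holds in $D$, and $D\sim D'$ means $D\le D'\le D$.

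\subsection{Causal Calculus without Positivity}

For $I\subset[p]$, the intervention graph $D^{(I)}$ is $D$ without the arrows into $I$. Given any family $\cI$ of targets, we write
\[
D_1\approx_\cI D_2\quad:\Longleftrightarrow\quad D_1^{(I)}\sim D_2^{(I)}\ \text{ for all } I\in\cI
\]
and call this the \textbf{target criterion}. The family is \textbf{conservative} if no vertex lies in all targets.

\begin{theorem}[{\citealp[Theorem~10]{HB12}}]\label{thm:HB}
Let $\cI$ be conservative, and admit only strictly positive observational and level densities. Two DAGs generate the same tuples of interventional densities if and only if $D_1\approx_\cI D_2$. This holds if and only if $D_1\sim D_2$ and, for each $I\in\cI$, the skeletons of $D_1^{(I)}$ and $D_2^{(I)}$ agree.
\end{theorem}

Given $D_1\sim D_2$, the last condition says that every edge with exactly one endpoint in some target has the same direction in both DAGs. We now let the levels be arbitrary, and make them part of the problem.

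\begin{definition}[Intervention setting]
A \textbf{setting} $\cS$ consists of a finite set $E$ of experiments and, for each $e\in E$, a target $I_e\subset[p]$ and \textbf{level densities} $g_{e,u}$ on $\cX_u$, $u\in I_e$. The vertices of $F_e:=[p]\setminus I_e$ are \textbf{free} in $e$. We put $E_v:=\{e: v\in F_e\}$ and $\cI:=\{I_e\}_{e\in E}$.
\end{definition}

Targets may repeat. A fixed level is a density concentrated on an atom of $\mu_u$. This covers discrete variables, and continuous variables with atoms at the levels used. Fixed levels of Gaussian variables are the subject of Section~\ref{sec:gauss}.

To include other kinds of interventions, we allow the mechanism of a free vertex to vary between experiments.

\begin{definition}[Causal structure]\label{def:structure}
A \textbf{structure} $G$ for $\cS$ consists of DAGs $G^{(e)}$ on $[p]$ without arrows into $I_e$, one for each $e\in E$, and of an equivalence relation $\equiv_v$ on $E_v$ for each $v$, such that $v$ has the same parents in $G^{(e)}$ and $G^{(e')}$ whenever $e\equiv_v e'$. Its \textbf{model} $\cM_\cS(G)$ is the set of tuples $(f_e)_{e\in E}$ of the form
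\begin{equation}\label{eq:factor}
f_e(x)=\prod_{u\in I_e}g_{e,u}(x_u)\prod_{v\in F_e}k_{e,v}\big(x_v\mid x_{\pa_{G^{(e)}}(v)}\big),
\end{equation}
with kernels satisfying $k_{e,v}=k_{e',v}$ whenever $e\equiv_v e'$. The tuples obtained from strictly positive kernels form $\cM^+_\cS(G)$. We write $G\sim_\cS H$ if $\cM_\cS(G)=\cM_\cS(H)$.
\end{definition}

The main case is that of a DAG $D$, which we regard as the structure with $G^{(e)}=D^{(I_e)}$ in which each $\equiv_v$ has a single class. A soft intervention on $v$ in experiment $e$ makes $\{e\}$ a class of $\equiv_v$, and it may also change the parents of $v$. The two structures being compared need not have the same relations $\equiv_v$, so the targets of such interventions may be unknown.

\subsection{Inclusion and Equivalence of Interventional Models}

Only two features of the levels will matter.

\begin{definition}[Constants and conflicts]\label{def:conflict}
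Let $K_e$ be the set of $u\in I_e$ whose level distribution is a point mass, and let $V_e:=[p]\setminus K_e$. The \textbf{range} of $u$ in $e$ is $R_{e,u}:=\{g_{e,u}>0\}$ if $u\in I_e$, and $R_{e,u}:=\cX_u$ otherwise. The \textbf{conflict set} of $e$ and $e'$ is
\[
\Delta(e,e'):=\{u:\ \mu_u(R_{e,u}\cap R_{e',u})=0\}\subset I_e\cap I_{e'}.
\]
\end{definition}

A constant cannot display its influence within one experiment. If a vertex has a parent in $\Delta(e,e')$, then $e$ and $e'$ use disjoint parts of its kernel, just as if its mechanism had been replaced. The next definition records both effects.

\begin{definition}[Comparison graph]
The \textbf{reduced graph} $G_e$ is the subgraph of $G^{(e)}$ induced on $V_e$. The \textbf{shared set} of $e$ and $e'$ is
\[
\Sh_G(e,e'):=\{v\in F_e\cap F_{e'}:\ e\equiv_v e'\text{ and }\pa_{G^{(e)}}(v)\cap\Delta(e,e')=\emptyset\}.
\]
The \textbf{comparison graph} $G_{e,e'}$ is $G_e$ together with a new vertex $\zeta$ and the arrows $\zeta\to v$ for $v\in F_e\setminus\Sh_G(e,e')$.
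\end{definition}

The shared set is symmetric in $e$ and $e'$, but the comparison graph is not. We allow $e=e'$, in which case $\zeta$ is isolated. The following two theorems are our main results.

\begin{theorem}\label{thm:inclusion}
For any setting $\cS$ and any structures $G$ and $H$, the following are equivalent:
\begin{subprop}
\item $\cM_\cS(G)\subset\cM_\cS(H)$;
\item $\cM^+_\cS(G)\subset\cM^+_\cS(H)$;
\item $G_{e,e'}\le H_{e,e'}$ for all $e,e'\in E$.
\end{subprop}
\end{theorem}

\begin{theorem}\label{thm:equivalence}
For any setting $\cS$ and any structures $G$ and $H$, the following are equivalent:
\begin{subprop}
\item $G\sim_\cS H$;
\item $\cM^+_\cS(G)=\cM^+_\cS(H)$;
\item for all $e,e'\in E$, the graphs $G_{e,e'}$ and $H_{e,e'}$ agree in skeleton and v-structures;
\item for all $e,e'\in E$,
\begin{enumerate}[label=\textup{(E\arabic*)},noitemsep]
\item $\Sh_G(e,e')=\Sh_H(e,e')$,
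\item $G_e$ and $H_e$ agree in skeleton and v-structures, and
\item every edge of $G_e$ with exactly one endpoint in $\Sh_G(e,e')$ has the same direction in $H_e$.
\end{enumerate}
\end{subprop}
\end{theorem}

Given the sets $K_e$ and $\Delta(e,e')$, both criteria can be checked in polynomial time. For inclusion, $p|E|^2$ d-separation queries suffice (Appendix~\ref{app:graphs}).

We next ask when the levels can be ignored. For distinct vertices, write $u\rhd v$ if there are $e,e'\in E_v$, possibly equal, with $u\in I_{e'}$ and
\[
\Delta(e,e')=\{u\},\qquad\text{or}\qquad \Delta(e,e')=\emptyset\ \text{ and }\ u\notin K_e .
\]
Informally, these experiments test the effect of $u$ on $v$ while all other variables can be held equal.

\begin{theorem}\label{thm:validity}
Let $\cS$ be any setting.
\begin{subprop}
\item For DAGs, $D_1\approx_\cI D_2$ implies $D_1\sim_\cS D_2$.
\item The converse holds for all pairs of DAGs on $[p]$ if and only if, for all $u\ne v$,
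\begin{enumerate}[label=\textup{(T\arabic*)},noitemsep]
\item $u\rhd v$ or $v\rhd u$ whenever $E_u\cap E_v\ne\emptyset$ and $E_u\ne E_v$, and
\item $u\rhd v$ whenever $E_u\cap E_v=\emptyset$ and $E_v\ne\emptyset$.
\end{enumerate}
\end{subprop}
\end{theorem}

\begin{corollary}\label{cor:conjecture}
The relations $\sim_\cS$ and $\approx_\cI$ coincide on DAGs if no level distribution is a point mass, or if $\emptyset\in\cI$. Moreover, let $\cI$ be any family, conservative or not, and let both kernels and level densities vary freely, with zeros allowed. Then two DAGs generate the same tuples if and only if $D_1\approx_\cI D_2$.
\end{corollary}

The second statement proves the conjecture on non-positive densities of \citet[Section~2.3]{HB12}. As in Definition~\ref{def:structure}, a causal model is here given by its kernels, which an observational density with zeros need not determine.

\subsection{Discussion}

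For $p=2$, the conservative family $\{\{1\},\{2\}\}$ separates all three DAGs if the levels are randomized. With one fixed level in each of the two experiments, it separates none of them: each reduced graph has one vertex, and the two experiments share no vertex.

The particular fixed values also matter. Let $D_1$ and $D_2$ both contain $1\to2$ and $1\to3$, with $2\to3$ in $D_1$ and $3\to2$ in $D_2$. Consider the experiments $\mathrm{do}(X_1=0)$ and $\mathrm{do}(X_1=c,X_2=0)$. For $c=0$, their shared set is $\{3\}$, and (E3) separates the DAGs. For $c=1$, vertex $1$ is in conflict, the shared set is empty, and the DAGs are equivalent.

In a knockout design, every targeted variable is set to $0$. There are no conflicts, and (T1) always holds. For conservative targets, (T2) shows that the target criterion is correct exactly when any two variables are free together in some experiment.

On finite spaces, the independence of the levels in \eqref{eq:factor} is no restriction. By conditioning on $X_{I_e}$, an experiment with any joint level distribution carries the same information as the list of fixed-level experiments on its support.

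\section{Essential Graphs}\label{sec:essential}

From now on we consider DAGs. An arrow of $D$ is \textbf{essential} if it occurs in every DAG $D'\sim_\cS D$. For a conservative family $\cJ$, the essential graph $\cE_\cJ(D)$ is the union of all $D'\approx_\cJ D$, which are called its representatives. \citet[Theorem~18 and Algorithm~1]{HB12} characterize these graphs and compute them in polynomial time.

\subsection{Settings without Conflicts}

\begin{definition}[Visible part]
A vertex $u$ is \textbf{visible from} $v\neq u$ if $u\notin K_e$ for some $e\in E_v$. In this case we also call an arrow $u\to v$ visible. The visible arrows of $D$ form the DAG $D^\circ$ on $[p]$.
\end{definition}

Thus the arrows of $D^\circ$ are those that occur in some reduced graph $D_e$.

\begin{theorem}\label{thm:essential}
Suppose that all conflict sets are empty, and let $\cJ:=\cI\cup\{\emptyset\}$. Then $D_1\sim_\cS D_2$ if and only if $D_1^\circ\approx_\cJ D_2^\circ$. The class of $D$ consists of the DAGs obtained by adding invisible arrows to a representative of $\cE_\cJ(D^\circ)$, and the essential arrows of $D$ are the directed edges of $\cE_\cJ(D^\circ)$.
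\end{theorem}

The theorem covers all knockout designs, and all non-conservative families with positive levels.

\subsection{Settings with Conflicts}

By (E1), a conflict can reveal that a vertex has \emph{some} parent in $\Delta(e,e')$ without revealing which one. Such disjunctions are enough to encode satisfiability.

\begin{theorem}\label{thm:hard}
Given a DAG $D$ and a setting with binary variables, fixed levels and conservative targets, it is coNP-complete to decide whether a given visible arrow of $D$ is essential, and whether $D$ is the only member of its class. Computing the size of the class is \#P-complete under Turing reductions. The hardness statements hold even if all members of the class have the same skeleton.
\end{theorem}

Under the assumptions of Theorem~\ref{thm:HB}, all three problems can be solved in polynomial time \citep{HB12,WBL23}.

\section{Gaussian Causal Models}\label{sec:gauss}

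In this section, experiment $e$ draws the $X_u$, $u\in I_e$, independently from $N(c_{e,u},\tau^2_{e,u})$ with prescribed $c_{e,u}$ and $\tau_{e,u}\ge0$. Thus $K_e=\{u\in I_e:\tau_{e,u}=0\}$. The free variables follow
\[
X_v=\alpha_v+\sum_{u\in\pa_D(v)}\beta_{vu}X_u+\varepsilon_v,\qquad \varepsilon_v\sim N(0,\sigma_v^2),\quad\sigma_v>0,
\]
with independent errors and with parameters that do not depend on $e$. Let $\cN_\cS(D)$ be the set of resulting tuples of distributions.

An invisible parent of $v$ is constant in every $e\in E_v$, so it only shifts the intercept. The attainable vectors of intercepts form the space
\[
L_D(v):=\operatorname{span}\big(\{\mathbf 1\}\cup\{(c_{e,u})_{e\in E_v}: u\in\pa_D(v)\setminus\pa_{D^\circ}(v)\}\big)\subset\mathbb{R}^{E_v}.
\]
Call $(E_v,L_D(v))$ the \textbf{type} of $v$. Let $\cJ(D)$ consist of $\emptyset$ and the classes of vertices of equal type.

\begin{theorem}\label{thm:gauss}
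We have $\cN_\cS(D_1)=\cN_\cS(D_2)$ if and only if
\begin{subprop}
\item $L_{D_1}(v)=L_{D_2}(v)$ for all $v$, and
\item $D_1^\circ\sim D_2^\circ$, and every edge of these graphs that joins vertices of different types has the same direction in both.
\end{subprop}
The visible parts of the DAGs $D'$ with $\cN_\cS(D')=\cN_\cS(D)$ are exactly the representatives of $\cE_{\cJ(D)}(D^\circ)$.
\end{theorem}

In contrast to Theorem~\ref{thm:hard}, the identifiable visible arrows can therefore be found in polynomial time for all rational levels.

The linear and nonparametric criteria can differ. Let $p=3$, and set $(X_1,X_2)$ to $(0,0)$, $(1,1)$ and $(2,4)$ in three experiments. Any two of these have conflict set $\{1,2\}$, so Theorem~\ref{thm:equivalence} does not separate the parent sets $\{1\}$, $\{2\}$ and $\{1,2\}$ of vertex $3$. The three spaces $L_D(3)$ are distinct, so the linear model does.

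\section{Conclusion}

In the nonparametric model, levels affect inclusion and equivalence only through the variables they hold constant and the variables on which experiments conflict. Without constants, or with observational data, the target criterion is correct even if densities vanish. Without conflicts, it applies to the visible part of the DAG once the empty target is added. In general, comparing two DAGs remains easy, but finding what their whole class has in common is hard.

These results concern what exact distributions can identify. We have not addressed estimation from finite samples or latent variables.

\appendix
\section{Graphs}\label{app:graphs}

The skeleton of a DAG is its underlying undirected graph, and a v-structure is an induced subgraph $a\to b\leftarrow c$. The \textbf{family} of a vertex consists of the vertex and its parents. Each vertex counts as its own ancestor. The \textbf{moral graph} joins two vertices if they lie in a common family. An arrow $a\to b$ is \textbf{covered} if $\pa(b)=\pa(a)\cup\{a\}$. We use the following known facts.

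\begin{enumerate}[label=(F\arabic*)]
\item For a density with respect to a product measure, positive or not, and a DAG with a topological ordering, three properties are equivalent: the density factorizes into kernels along the DAG; all d-separations are conditional independences; each variable is independent of its other predecessors given its parents \citep{LDLL90}.
\item $P$ d-separates $a$ and $b$ if and only if it separates them in the moral graph of the subgraph induced on the ancestors of $\{a,b\}\cup P$ \citep{LDLL90}.
\item For binary variables and Lebesgue-almost all conditional probability tables along a DAG, the conditional independences are exactly the d-separations \citep{M95}.
\item $D\sim D'$ if and only if $D$ and $D'$ agree in skeleton and v-structures \citep{VP90}.
\item Reversing a covered arrow of $D$ gives a DAG $D'\sim D$. If $D\sim D'$, then $D'$ is reached from $D$ by successive reversals of covered arrows, involving only edges whose directions differ in $D$ and $D'$ \citep{C95}.
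\end{enumerate}

By (F1) and (F3), $D\le D'$ holds if and only if, for one topological ordering of $D'$, each vertex is d-separated in $D$ from its other predecessors by its $D'$-parents. This gives the query bound stated after Theorem~\ref{thm:equivalence}. We also need a version of (F3) for single values of the conditioning variables.

\begin{lemma}\label{lem:generic}
Every DAG has a strictly positive distribution $\pi$ of binary variables $Y$ that factorizes along it and has the following properties. Its conditional independences are exactly the d-separations. If $Y_a$ and $Y_b$ are independent given $Y_P=y_P$ for even one value $y_P$, then $P$ d-separates $a$ and $b$.
\end{lemma}

\begin{proof}
Suppose that $P$ does not d-separate $a$ and $b$. For each $y_P$, independence given $Y_P=y_P$ is a polynomial equation in the entries of the tables. By (F3), one of these polynomials is nonzero. Exchanging the labels $0$ and $1$ of variables in $P$ is an invertible affine change of the entries, and such changes take this polynomial to each of the others. So all are nonzero. Choose positive tables outside their zero sets, for all such $(a,b,P)$, and outside the null set in (F3).
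\end{proof}

\section{Proofs}\label{app:proofs}

We write $R_{e,A}:=\prod_{u\in A}R_{e,u}$, and call $u$ and $v$ \textbf{twins} if $E_u=E_v$.

\subsection{Proofs for Section~\ref{sec:model}}

The first lemma shows that separation from $\zeta$ makes a conditional density invariant wherever both experiments determine it.

\begin{lemma}\label{lem:invariance}
Let $(f_e)_{e\in E}\in\cM_\cS(G)$, $v\in F_e\cap F_{e'}$ and $P\subset[p]\setminus\{v\}$. Suppose that $P\cap V_e$ d-separates $v$ in $G_{e,e'}$ from $\zeta$ and from every vertex of $I_e\setminus(K_e\cup P)$, and that the same holds with $e$ and $e'$ exchanged. Then a single kernel is a conditional density of $X_v$ given $X_P$ under both $f_e$ and $f_{e'}$.
\end{lemma}

\begin{proof}
Let $S:=\Sh_G(e,e')$, and let $A_e$ be the set of ancestors of $\{v\}\cup(P\cap V_e)$ in $G_e$. Remove $P$ from the moral graph of $G_e[A_e]$, and let $T_e$ be the connected component of $v$. Let $B_e$ be the set of $w\in A_e$ whose family in $G_e$ meets $T_e$. Then $T_e\subset B_e$. Since families are complete in the moral graph, the family in $G_e$ of each $w\in B_e$ lies in $T_e\cup P$. Define $A_{e'}$, $T_{e'}$ and $B_{e'}$ in the same way.

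\step{Step 1: $B_e\subset S$.}
Let $w\in B_e$. If $w\in I_e$, then $w$ has no parents, so $w\in T_e$. By (F2), $w$ is not d-separated from $v$, contrary to the assumption. If $w\in F_e\setminus S$, then its family in $G_{e,e'}$ contains both $\zeta$ and a vertex of $T_e$. By (F2), $\zeta$ is not d-separated from $v$, again a contradiction.

\step{Step 2: $T_e=T_{e'}$ and $B_e=B_{e'}$.}
A vertex of $B_e$ outside $\{v\}\cup P$ lies in $T_e$ and has a child in $A_e$. This child is in $B_e$. Hence every vertex of $B_e$ reaches $\{v\}\cup P$ by a directed path within $B_e\subset S$. Vertices of $S$ lie in $V_{e'}$ and have the same parents in $G^{(e)}$ and $G^{(e')}$. Therefore $B_e\subset A_{e'}$.

Every moral edge within $T_e$ comes from the family of some $w\in B_e$. Its endpoints lie in $S$, so they also belong to the family of $w$ in $G_{e'}$. It follows that $T_e\subset T_{e'}$, and then $B_e\subset B_{e'}$. The reverse inclusions hold by symmetry. Write $T$ and $B$ for the common sets.

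\step{Step 3: the kernel.}
Let $k$ be kernels of $G$ that generate the tuple. For $w\in B$ we have $k_{e,w}=k_{e',w}$. A $G^{(e)}$-parent of $w$ outside $T\cup P$ lies in $K_e\cap K_{e'}$. It is not in $\Delta(e,e')$, because $w\in S$, so it takes the same value in both experiments. Substitute these values and put
\[
\psi(x_v,x_P):=\int\prod_{w\in B}k_{e,w}\big(x_w\mid x_{\pa_{G^{(e)}}(w)}\big)\,d\mu_{T\setminus\{v\}} .
\]
Under $f_e$, the density of $X_{A_e}$ is the product of the factors in \eqref{eq:factor} indexed by $A_e$, with the constants substituted. Factors outside $B$ do not involve $x_T$, and factors in $B$ involve only $x_{T\cup P}$. The density of $(X_v,X_{P\cap V_e})$ is therefore $\psi$, evaluated at the constants of $P\cap K_e$, times a function not involving $x_v$. Thus $\psi/\int\psi\,d\mu_v$ is defined for $f_e$-almost every $x_P$ and is the conditional density of $X_v$. The same argument applies to $e'$ with the same $\psi$. Where the denominator is $0$ or $\infty$, use any fixed density.
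\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:inclusion}]
\emph{(iii) $\Rightarrow$ (i).} Let $(f_e)\in\cM_\cS(G)$. Under $f_e$, the density of $X_{V_e}$ factorizes along $G_e$. Taking $e'=e$ gives $G_e\le H_e$, so by (F1) it factorizes along $H_e$. The vertices of $I_e$ have no parents, so their factors are the level densities. Hence $f_e$ has the form \eqref{eq:factor} for $H^{(e)}$, with some kernels $h_{e,v}$. It remains to make these kernels equal within each class of the relations $\equiv_v$ of $H$.

Fix $v$ and such a class $C$, with parent set $P$. Let $\varphi_e$ be the density of $X_P$ under $f_e$. We claim that, for $e,e'\in C$,
\begin{equation}\label{eq:agree}
h_{e,v}=h_{e',v}\quad\text{a.e.\ on }\cX_v\times\{\varphi_e>0,\ \varphi_{e'}>0\}.
\end{equation}
If $P$ meets $\Delta(e,e')$, this set is null. Otherwise $v\in\Sh_H(e,e')$, so the parent set of $v$ in $H_{e,e'}$ is $P\cap V_e$. It d-separates $v$ from $\zeta$ and from $I_e\setminus(K_e\cup P)$, as these vertices are neither parents nor descendants of $v$. By (iii), the separations hold in $G_{e,e'}$, and likewise with $e$ and $e'$ exchanged. Lemma~\ref{lem:invariance} gives \eqref{eq:agree}.

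Order $C$. For each $x_P$, let $h_{C,v}(\cdot\mid x_P):=h_{e,v}(\cdot\mid x_P)$, where $e$ is the first element of $C$ with $\varphi_e(x_P)>0$, or the first element of $C$ if there is none. This is a kernel. By \eqref{eq:agree}, it equals $h_{e,v}$ a.e.\ on $\cX_v\times\{\varphi_e>0\}$ for every $e\in C$. Inserting all these kernels in \eqref{eq:factor} gives a probability density that equals $f_e$ a.e.\ on $\{f_e>0\}$. Both densities have total mass one, so they are equal a.e. Thus $(f_e)\in\cM_\cS(H)$.

\step{(i) $\Rightarrow$ (ii).}
Let $(f_e)\in\cM^+_\cS(G)$ be generated by kernels $h$ of $H$. Since $f_e>0$ on $R_{e,[p]}$, each $h_{e,v}$ is positive a.e.\ on that set. Whenever $h_{e,v}(\cdot\mid x_P)$ vanishes on a set of positive measure, replace it by a fixed positive density on $\cX_v$. For all other $x_P$, replace its zeros by $1$. Equal kernels remain equal, all kernels become positive, and each $f_e$ changes only on a null set.

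\step{(ii) $\Rightarrow$ (iii).}
Fix $e,e'$, and let $\pi$ be a distribution for $G_{e,e'}$ as in Lemma~\ref{lem:generic}. We show that $\pi$ factorizes along $H_{e,e'}$, which gives $G_{e,e'}\le H_{e,e'}$. To this end we construct two tuples, one for each value of $Y_\zeta$, that agree in experiment $e'$.

For $u\in V_e$, choose a measurable map $s_u:\cX_u\to\{0,1\}$ whose two fibres both meet $R_{e,u}$ in positive measure. This is possible because $u\notin K_e$. Write $y_u=s_u(x_u)$. For $v\in F_e$, choose densities $r_{v,0}$ and $r_{v,1}$ that are positive exactly on the respective fibres. For $i\in\{0,1\}$, define the positive kernel
\[
\kappa^i_v\big(x_v\mid x_{\pa_{G_e}(v)}\big):=\pi\big(y_v\mid y_{\pa_{G_e}(v)},Y_\zeta=i\big)\,r_{v,y_v}(x_v).
\]
It does not depend on $i$ if $v\in\Sh_G(e,e')$.

Fix positive densities $q_v$ on $\cX_v$. In the structure $G$, assign $\kappa_v^i$ to the $\equiv_v$-class of $e$, for $v\in F_e$, and assign $q_v$ to all remaining classes of all vertices. We make one exception. If $e\equiv_v e'$ and $v$ has a parent in $\Delta(e,e')$, choose one such parent $u$, and let the kernel for the class of $e$ be $\kappa^i_v$ when $x_u\in R_{e,u}$ and $q_v$ otherwise. The first case occurs almost surely in $e$, and the second almost surely in $e'$. We obtain tuples $f^0,f^1\in\cM^+_\cS(G)$ with $f^0_{e'}=f^1_{e'}$ and
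\begin{equation}\label{eq:lift}
f^i_e(x)=\prod_{u\in I_e}g_{e,u}(x_u)\cdot\pi\big(y_{F_e}\mid y_{I_e\setminus K_e},Y_\zeta=i\big)\prod_{v\in F_e}r_{v,y_v}(x_v).
\end{equation}
By (ii), $f^i$ is generated by kernels $h^i$ of $H$.

Take a topological ordering of $H^{(e)}$ that begins with $I_e$. Let $v\in F_e$ have predecessors $A\supset I_e$ and parents $P$ in $H^{(e)}$. We compute the probability of $s_v(X_v)=1$ given $X_A$, once from $h^i$ and once from \eqref{eq:lift}:
\begin{equation}\label{eq:compare}
\int_{\{s_v=1\}}h^i_{e,v}(x_v\mid x_P)\,d\mu_v=\pi\big(Y_v=1\mid y_{A\cap V_e},Y_\zeta=i\big)\quad\text{for a.e.\ }x_A\in R_{e,A}.
\end{equation}
Each value of $y_{A\cap V_e}$ corresponds to a product set of positive measure in $R_{e,A}$. The left side depends only on $x_P$ and $i$. By Fubini's theorem, the right side therefore depends only on $y_{P\cap V_e}$ and $i$, and so it equals $\pi(Y_v=1\mid y_{P\cap V_e},Y_\zeta=i)$.

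Suppose now that $v\in\Sh_H(e,e')$. Then $h^0_{e,v}$ and $h^1_{e,v}$ are both conditional densities of $X_v$ given $X_P$ under $f^0_{e'}=f^1_{e'}$. They thus agree a.e.\ on $\cX_v\times R_{e',P}$. Since $P\cap\Delta(e,e')=\emptyset$, the set $R_{e,P}\cap R_{e',P}$ has positive measure. So for at least one value of $y_{P\cap V_e}$, the right side of \eqref{eq:compare} is the same for $i=0$ and $i=1$. By Lemma~\ref{lem:generic}, $P\cap V_e$ d-separates $v$ and $\zeta$ in $G_{e,e'}$. Hence the right side is independent of $i$ for all values.

Order $H_{e,e'}$ by putting $\zeta$ first and using the chosen ordering on $V_e$. We have shown that under $\pi$ each $Y_v$, $v\in F_e$, is independent of its other predecessors given its parents in $H_{e,e'}$. The remaining vertices, $\zeta$ and those of $I_e\setminus K_e$, come first. Their variables are mutually independent, because they have no parents in $G_{e,e'}$. By (F1), $\pi$ factorizes along $H_{e,e'}$.
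\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equivalence}]
Statements (i) to (iii) are equivalent by Theorem~\ref{thm:inclusion} and (F4). The vertex $\zeta$ has the same neighbours in $G_{e,e'}$ and $H_{e,e'}$ if and only if (E1) holds. The adjacencies and v-structures not involving $\zeta$ agree if and only if (E2) holds. Assume both, and let $S$ be the shared set. The v-structures involving $\zeta$ are the triples $\zeta\to u\leftarrow w$ with $u\in F_e\setminus S$ and $w\in S\cup(I_e\setminus K_e)$. Edges at $I_e$ always point away from $I_e$. So these v-structures agree if and only if the edges between $S$ and $F_e\setminus S$ have the same directions, which is (E3).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:validity}]
\emph{(i).} Let $D_1\approx_\cI D_2$. Reduced graphs are induced subgraphs of intervention graphs, so (E2) holds. If $u\in I_d$ and $v\in F_d$ for some experiment $d$, then $u\to v\in D_i$ if and only if $u$ and $v$ are adjacent in $D_i^{(I_d)}$. Such an arrow is therefore in both DAGs or in neither. Since $\Delta(e,e')\subset I_e$, this gives (E1).

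For (E3), take an edge of $(D_1)_e$ between a shared vertex $v$ and an unshared vertex $u$. If $u\in I_e\cup I_{e'}$, the preceding observation fixes its direction. Otherwise some $z\in\Delta(e,e')$ is a parent of $u$ in both DAGs, and of $v$ in neither. As $z\in I_e$, it is not adjacent to $v$ in $D_i^{(I_e)}$. Thus $v\to u\in D_i$ if and only if $z\to u\leftarrow v$ is a v-structure of $D_i^{(I_e)}$, and this does not depend on $i$.

\step{(ii), sufficiency.}
Assume (T1), (T2) and $D_1\sim_\cS D_2$. Call a pair $(u,v)$ \emph{settled} if $u\to v$ is in both DAGs or in neither. Suppose that $u\rhd v$, witnessed by $e,e'$. If $\Delta(e,e')=\{u\}$, the arrow is present exactly when $v$ is not shared, so $(u,v)$ is settled by (E1). In the other case, $u\in V_e$, and $v$ is shared while $u$ is not. So $(u,v)$ is settled by (E2) and (E3).

If $E_u\cap E_v\neq\emptyset$, then (E2) shows that $u$ and $v$ are adjacent in both DAGs or in neither. In that case $(u,v)$ is settled if and only if $(v,u)$ is. With (T1) and (T2), we conclude that every pair $(u,v)$ of non-twins with $E_v\ne\emptyset$ is settled. Hence $D_1^{(I_e)}$ and $D_2^{(I_e)}$ have the same skeleton, and they differ only in directions of edges between twins.

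Suppose that $a\to b\leftarrow c$ is a v-structure of $D_1^{(I_e)}$ but not of $D_2^{(I_e)}$, say with $b\to a\in D_2$. Then $a$ and $b$ are twins, both are free in $e$, and $c\to a\notin D_1$. Moreover, $a\to c$ occurs in no intervention graph of $D_1$. Otherwise we would have $E_c\ne\emptyset$ and $c\in I_e$, the pairs $(a,c)$ and $(c,b)$ would be settled, and $D_2$ would contain the cycle $a\to c\to b\to a$.

If $c\notin K_d$ for some $d\in E_b$, then $a\to b\leftarrow c$ is a v-structure of $(D_1)_d$, contradicting (E2). Otherwise $E_c\cap E_b=\emptyset$, and (T2) provides $d,d'\in E_b$ with $\Delta(d,d')=\{c\}$. For this pair, $a$ is shared and $b$ is not, contradicting (E3). By symmetry between $D_1$ and $D_2$, we get $D_1\approx_\cI D_2$.

\step{(ii), necessity.}
If $u\rhd v$ fails, then
\begin{equation}\label{eq:fail}
u\in K_e\ \text{ for all } e\in E_v\setminus E_u,\qquad \Delta(e,e')\ne\{u\}\ \text{ for all } e,e'\in E_v .
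\end{equation}

Let (T2) fail for $(u,v)$. Let $D_1$ consist of the arrows from all other vertices to $v$, and let $D_2$ be $D_1$ without $u\to v$. By \eqref{eq:fail}, their reduced graphs are equal, and in both DAGs $v$ is shared by $e,e'\in E_v$ exactly when $\Delta(e,e')=\emptyset$. No other vertex has parents. So $D_1\sim_\cS D_2$, whereas $E_v\neq\emptyset$ gives $D_1\not\approx_\cI D_2$.

Let (T1) fail for $u$ and $v$, so that \eqref{eq:fail} also holds with $u$ and $v$ exchanged. Take the arrows $w\to u$ and $w\to v$ for all $w\notin\{u,v\}$. Add $u\to v$ to get $D_1$, and $v\to u$ to get $D_2$. Some target contains exactly one of $u$ and $v$, so $D_1\not\approx_\cI D_2$.

In both DAGs, each of $u$ and $v$ is shared by $e,e'$ exactly when it is free in both and $\Delta(e,e')=\emptyset$. This gives (E1). By \eqref{eq:fail}, the reduced graphs for $e$ differ only if $u,v\in F_e$, and then they differ by the reversal of a covered arrow. This gives (E2). Finally, let $u,v\in F_e$, and suppose that $v$, say, is shared by $e,e'$ while $u$ is not. Then $\Delta(e,e')=\emptyset$, $u\in I_{e'}$ and $u\notin K_e$. This means $u\rhd v$, which was excluded. So (E3) holds, and $D_1\sim_\cS D_2$.
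\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:conjecture}]
Let $e'\in E_v\setminus E_u$. If there are no point masses, the pair $(e',e')$ witnesses $u\rhd v$. If $I_e=\emptyset$, the pair $(e,e')$ does. In both cases (T1) and (T2) follow.

A tuple determines its level densities, since they are marginals. So two DAGs generate the same tuples with freely varying levels if and only if they are $\cS$-equivalent for every choice of levels. The target criterion implies this by Theorem~\ref{thm:validity}(i). For the converse, choose strictly positive levels and apply the first statement.
\end{proof}

\subsection{Proofs for Section~\ref{sec:essential}}

\begin{lemma}\label{lem:visible}
Suppose that $(D_1)_e\sim(D_2)_e$ for all $e$. Then $D_1^\circ$ and $D_2^\circ$ have the same skeleton, and the endpoints of any edge that they direct differently are free together in some experiment. If all such edges join twins, then $D_1^\circ\sim D_2^\circ$.
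\end{lemma}

\begin{proof}
The edges of $D_i^\circ$ are those of its reduced graphs, so the skeletons agree. Let $a\to b\in(D_1)_e$ and $b\to a\in D_2$. The two vertices are adjacent in $(D_2)_e$, so $b\to a\in(D_2)_e$, and both are free in $e$.

For the last claim, let $a\to b\leftarrow c$ be a v-structure of $D_1^\circ$, and suppose that $b\to a\in D_2^\circ$. Choose $e\in E_b$ with $c\notin K_e$. Since $a$ and $b$ are twins, $a\in F_e$. So the v-structure occurs in $(D_1)_e$ and hence in $(D_2)_e$, a contradiction. The claim follows by symmetry and (F4).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:essential}]
Without conflicts, $\Sh_D(e,e')=F_e\cap F_{e'}$ for every DAG. As $D$ and $D^\circ$ have the same reduced graphs, $D\sim_\cS D^\circ$. The ``if'' part now follows from Theorem~\ref{thm:validity}(i).

Conversely, let $D_1\sim_\cS D_2$, and consider an edge directed differently in $D_1^\circ$ and $D_2^\circ$. By (E2) and Lemma~\ref{lem:visible}, both endpoints are free in some $e$. If exactly one of them were free in some $e'$, then (E3) would fail. So they are twins, and no target separates them. Lemma~\ref{lem:visible} and Theorem~\ref{thm:HB} give $D_1^\circ\approx_\cJ D_2^\circ$.

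A representative of $\cE_\cJ(D^\circ)$ differs from $D^\circ$ only in directions of edges between twins that are free in some experiment. Such twins are visible from each other. So every representative is its own visible part, and the remaining claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Membership in coNP and in \#P follows from Theorem~\ref{thm:equivalence}. For hardness, we encode the satisfying assignments of a formula as an equivalence class.

\step{The setting.}
Let $\Phi$ be a CNF formula with literals $\Lambda=\{\ell_1,\bar\ell_1,\dots,\ell_n,\bar\ell_n\}$ and nonempty clauses $C_1,\dots,C_m\subset\Lambda$. We may assume that all sets $\{\ell_i,\bar\ell_i\}$ are among the clauses. The satisfying assignments then correspond to the sets $A\subset\Lambda$ that meet every clause and contain no pair $\{\ell_i,\bar\ell_i\}$.

The vertices are the literals, a vertex $h$, and the elements of $Z=\{z_0,\dots,z_{n+m}\}$. Let $[F;O]$ be the experiment that leaves $F$ free, sets the variables in $O$ to $1$, and sets all others to $0$. The setting consists of
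\begin{enumerate}[label=(\arabic*),noitemsep]
\item $[Z;\emptyset]$;
\item $[F;\emptyset]$ and $[F;\{z\}]$, for $F\in\{\Lambda,\{h\}\}$ and $z\in Z$;
\item $[\{\ell_i,h,\bar\ell_i\};\{z_0,z_i\}]$, for $1\le i\le n$;
\item $[\{h\};\{z_0,z_{n+j}\}]$ and $[\{h\};\{z_0,z_{n+j}\}\cup C_j]$, for $1\le j\le m$.
\end{enumerate}
It has polynomial size and conservative targets. For $A\subset\Lambda$, let $D_A$ consist of all arrows from $Z$ to $\Lambda\cup\{h\}$, the arrows $\ell\to h$ for $\ell\in A$, and the arrows $h\to\ell$ for $\ell\in\Lambda\setminus A$. These graphs are DAGs with a common skeleton.

\step{Satisfying assignments give equivalent DAGs.}
Two distinct experiments with a common free vertex conflict at a vertex of $Z$, unless they are the pair in (4) for some $j$. That pair has conflict set $C_j$. So if $A$ is satisfying, all shared sets of distinct experiments are empty for $D_A$. The reduced graphs have no edges, except in (3), where they are paths $\ell_i-h-\bar\ell_i$ without a v-structure. Conditions (E1) to (E3) thus hold for any two satisfying assignments.

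\step{The class has no other members.}
Let $D\sim_\cS D_A$ with $A$ satisfying. By (E2) for (1) and (2), $D$ has no edges within $Z$ or within $\Lambda$. The experiments $[F;\emptyset]$ and $[F;\{z\}]$ have conflict set $\{z\}$ and, by (E1), an empty shared set. So $z$ is a parent of every vertex of $F$. By (E2) for (3), $h$ is adjacent to all literals, and $\ell_i$ and $\bar\ell_i$ are not both parents of $h$. Hence $D=D_{A'}$ for a set $A'$ without complementary literals. By (E1) for (4), $A'$ meets every clause.

\step{The reduction.}
Given a CNF formula $\Psi$ in $x_1,\dots,x_k$, let $\Phi$ have the clauses $C\vee y$ for the clauses $C$ of $\Psi$, and $\bar y\vee x_i$ for $i\le k$, where $y$ is a new variable. It is satisfied exactly by the all-true assignment and by the satisfying assignments of $\Psi$ extended by $y=\text{false}$. Let $D$ be the DAG of the all-true assignment. The size of its class exceeds the number of satisfying assignments of $\Psi$ by one. The arrow $y\to h$ is visible by (3). It is essential if and only if the class is $\{D\}$, which holds if and only if $\Psi$ is unsatisfiable. Unsatisfiability is coNP-complete, and counting satisfying assignments is \#P-complete \citep{V79}.
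\end{proof}

\subsection{Proof for Section~\ref{sec:gauss}}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
After substituting the values of the invisible parents, the equation for $v$ in experiment $e\in E_v$ becomes
\begin{equation}\label{eq:reduced}
X_v=m_v(e)+\sum_{u\in\pa_{D^\circ}(v)}\beta_{vu}X_u+\varepsilon_v ,
\end{equation}
where $m_v$ ranges freely over $L_D(v)$. So $\cN_\cS(D)$ is determined by $D^\circ$ and the spaces $L_D(v)$.

\step{Sufficiency and the last assertion.}
Let $a\to b$ be covered in $D^\circ$, where $a$ and $b$ have the same type, with space $L$. Let $P:=\pa_{D^\circ}(a)$. For $e\in E_a=E_b$, the two equations \eqref{eq:reduced} are equivalent to
\[
(X_a,X_b)^{\mathrm T}=m(e)+MX_P+\eta .
\]
As the parameters vary, $m$ ranges over $L\times L$, $M$ over all $2\times|P|$ matrices, and the covariance of the centred Gaussian error $\eta$ over all positive definite matrices, independently of each other. This description is symmetric in $a$ and $b$. In all other experiments, both vertices are targeted. Reversing $a\to b$ in $D^\circ$ while keeping all the spaces therefore preserves the model.

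The result is again realized by a DAG. First replace the invisible parents of $b$ by those of $a$. They are also invisible from $b$, so $D^\circ$ and $L_D(b)=L$ are unchanged. No cycle arises, since each new arrow $u\to b$ parallels a path $u\to a\to b$. Now $a\to b$ is covered in the whole DAG and can be reversed. The arrow $b\to a$ is visible, because $E_a=E_b\neq\emptyset$.

By (F5), every representative of $\cE_{\cJ(D)}(D^\circ)$ is reached from $D^\circ$ by such reversals. This proves that (i) and (ii) are sufficient, and that every representative is the visible part of a DAG with the same model as $D$. The other half of the last assertion follows from necessity.

\step{Necessity.}
Let $\cN_\cS(D_1)=\cN_\cS(D_2)$. In each experiment $e$, the vector $X_{V_e}$ has a nonsingular covariance matrix and factorizes along the reduced graph. In particular:
\begin{quote}
$(*)$ If $X_v$ is independent of the vector of its parents in every $e\in E_v$, then all coefficients $\beta_{vu}$ in \eqref{eq:reduced} vanish.
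\end{quote}

We first show that $(D_1)_e\sim(D_2)_e$. Give one arrow of $(D_1)_e$ the coefficient $1$, and all other visible arrows the coefficient $0$. In $e$, its endpoints are dependent given any set of other variables, so they are adjacent in $(D_2)_e$. By symmetry, the skeletons agree. Next give the coefficient $1$ to just the two arrows of a v-structure $a\to b\leftarrow c$ of $(D_1)_e$. Then $X_a$ and $X_c$ are dependent given any set of other variables that contains $X_b$. Being non-adjacent, $a$ and $c$ are d-separated in $(D_2)_e$ by some set, and this set cannot contain $b$. So the v-structure occurs in $(D_2)_e$. The converse holds by symmetry.

Now let all visible coefficients of $D_1$ vanish. The variables are then independent in every experiment. By $(*)$, all visible coefficients also vanish in any representation of this tuple by $D_2$. The vector of means of $X_v$ over $E_v$, which is an arbitrary element of $L_{D_1}(v)$, therefore lies in $L_{D_2}(v)$. By symmetry, (i) holds. Write $L(v)$ for the common space.

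Finally, let $a\to b\in D_1^\circ$ and $b\to a\in D_2^\circ$. By Lemma~\ref{lem:visible}, there is an $e\in E_a\cap E_b$. In $D_1$, let $\beta_{ba}=1$, let all other visible coefficients vanish, and choose $\sigma_a$ different from all $\tau_{e',a}$. Since $a$ is not a parent of $b$ in $D_2$, statement $(*)$ applies to $b$ in any representation by $D_2$. Hence the variance of $X_b$ is constant over $E_b$, and its vector of means lies in $L(b)$.

This variance is $\sigma_a^2+\sigma_b^2$ in $e$, and it would be $\tau_{e',a}^2+\sigma_b^2$ in any $e'\in E_b\setminus E_a$. So $E_b\subset E_a$, and $E_a=E_b$ by symmetry. The vector of means is then $m_a+m_b$, with $m_a\in L(a)$ arbitrary. So $L(a)\subset L(b)$, and $L(a)=L(b)$ by symmetry. Thus every differently directed edge joins vertices of the same type. These are twins, and Lemma~\ref{lem:visible} gives $D_1^\circ\sim D_2^\circ$. This proves (ii).
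\end{proof}

\end{document}
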